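# A Semidefinite Approximation Algorithm for Requirement Cut

Claude

*Autonomous unpublished manuscript*

#### Abstract

An instance of requirement cut consists of an undirected graph with edge costs and $g$ vertex groups $X_1,\dots,X_g$ with requirements $r_i\le |X_i|$. One must delete a cheapest set of edges so that each $X_i$ meets at least $r_i$ components. Let $k=|\bigcup_i X_i|$ and $t=\max_i|X_i|$. We give a randomized polynomial-time algorithm with approximation ratio
$$O\Big(\log g\cdot\min\big\{\log k,\ \sqrt{\log k\,\log t}\,(\log\log t)^{1/4}\big\}\Big)$$
for general graphs and arbitrary requirements. This improves the $O(\log g\log k)$ ratio of Gupta, Nagarajan and Ravi whenever $\log t\sqrt{\log\log t}=o(\log k)$, and equals it otherwise. When $t$ is polylogarithmic in $g$, the ratio is $\log^{3/2+o(1)}g$, whereas the standard linear program can have integrality gap $\Omega(\log^2 g)$.

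Keywords: Graph Partitioning, Approximation Algorithms, Semidefinite Programming.

## 1 Introduction

In the requirement cut problem [13] we are given an undirected graph $G=(V,E)$ on $n$ vertices, rational costs $c_e\ge0$, groups $X_1,\dots,X_g\subseteq V$, and integers $r_i\le|X_i|$. A set $F\subseteq E$ is feasible if every $X_i$ meets at least $r_i$ components of $G\setminus F$. We write $\mathrm{OPT}$ for the least cost of a feasible set, and put $k=|\bigcup_iX_i|$ and $t=\max_i|X_i|$. We may assume that every $r_i\ge2$. Multicut is the case $t=2$, and Steiner multicut [10] is the case where all requirements equal two. Logarithms inside asymptotic bounds are taken to be at least one.

The best published ratio for general instances is $O(\log g\log k)$, due to Gupta, Nagarajan and Ravi [7], who sharpened earlier bounds of [10, 13]. Schwartz and Sharoni [15] used a configuration LP to obtain $O(t\log(\sum_ir_i)\sqrt{\log k}\log\log k)$. Their bound is better than that of [7] only for groups of size $o(\sqrt{\log k})$. Mallek and Simonov [12] obtained single-logarithmic ratios on certain sparse graph classes.

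We prove the ratio
$$O\big(\log g\cdot\sqrt{\log k\,\log t}\,(\log\log t)^{1/4}\big)$$
for all graphs and all requirements (Theorem 9). Compared with [15], it replaces the factor $t$ by roughly $\sqrt{\log t}$ and removes the factor $\log\log k$. Compared with [7], it is an asymptotic improvement for every group size with $\log t\sqrt{\log\log t}=o(\log k)$. For example, if $\log t\le\log^{a}g$ with a constant $a<1$, the ratio is $\log^{(3+a)/2+o(1)}g$ instead of $O(\log^2g)$. We obtain no improvement when $t=k^{\Omega(1)}$, and multicut itself has a better ratio of $O(\log g)$ [5].

The algorithm repeatedly deletes a cut of small cost per group that it splits (Section 3), as in [10, 13]. The new part is finding that cut (Section 2). We reweight the graph so that a diffusion on it is smooth across the edges of an optimal solution. This lets us represent a cut taken from that solution by functions of small energy at $O(\log t)$ time scales. A semidefinite program searches for such functions, and Gaussian rounding turns them into a cut. Rounding loses up to $\sqrt{\log t}$, and summing over the scales loses another $\sqrt{\log t}$. The main step, Lemma 5, arranges that these two losses are not multiplied.

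Several ingredients come from earlier work. Square-root logarithmic guarantees for partitioning originate with Arora, Rao and Vazirani [1]. Our rounding is in the spirit of the orthogonal separators of Chlamtáč, Makarychev and Makarychev [4], and its analysis uses chaining. Controlling the gradient of a diffusion by entropy is an idea used in [2] and, for electrical flows, in [8]. Multiplicative weights are used to pass from average to per-edge bounds as in [14, 6]. Lemma 5 is a weighted Caccioppoli inequality, and its weights were suggested by Gustin's boxing inequality [9]. We note that the bound of [3] for hypergraph sparsest cut, which has a similar form, concerns hyperedges in the supply graph and demands between pairs. For demands given by sets, an $O(\log n)$ ratio for sparsest cut appears in [11].

### 1.1 Linear programming relaxation

The relaxation used in [7, 13] minimizes $\sum_ec_ez_e$ over metrics $z$ on $V$ with values in $[0,1]$ such that every spanning tree of the complete graph on $X_i$ has length at least $r_i-1$. A variant of the usual expander example shows that our ratio cannot be proved against this relaxation.

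**Claim 1** *For infinitely many $n$ there is an $n$-vertex instance with $g\le n^2$, $t\le\log_2n$ and all $r_i=2$ whose integrality gap is $\Omega(\log^2n)$.*

**Proof:** Take a cubic expander with unit costs, and let $t=\lfloor\log_2n\rfloor$ and $\rho=\frac14\log_2n$. Draw $n^2$ independent uniform $t$-tuples of vertices. The groups are those tuples whose entries are at pairwise distance more than $\rho$. The metric $\min\{1,\mathrm{dist}/((t-1)\rho)\}$ is feasible and costs $O(n/\log^2n)$.

Fix $U\subseteq V$ with $|U|\ge0.9n$. Balls of radius $\rho$ have $O(n^{1/4})$ vertices. So for large $n$, a tuple is a group contained in $U$ with probability at least $0.9^t/2\ge n^{-0.2}/2$. By a union bound, with positive probability every such $U$ contains a group. Every feasible solution then leaves only components of size less than $0.9n$, and so costs $\Omega(n)$ by expansion. ∎

## 2 Finding one cut

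Edges of cost zero are deleted at the outset, and we assume $\mathrm{OPT}>0$. Suppose that some further edges have been deleted and that $X_i$ now meets $s_i$ components. Group $i$ is *active* if $s_i<r_i$. Let $\Phi=\sum_i\max\{r_i-s_i,0\}$, and assume $\Phi>0$.

A *piece* is an intersection of an active group with a component that has at least two vertices in the intersection. Let $\mathcal Y$ be the multiset of pieces, and call the vertices of $K=\bigcup\mathcal Y$ *terminals*. Then $|K|\le k$ and $\sum_{Y\in\mathcal Y}|Y|\le t\Phi$. In this section $(V,E)$ denotes the union of the current components that contain a piece, and $m=|E|$.

For $S\subseteq V$, let $\delta(S)$ be its edge boundary. Let $\mathrm{sp}(S)$ be the number of pieces that have vertices both inside and outside $S$. For a real function $F$ we write $\operatorname{osc}_YF=\max_YF-\min_YF$.

We are given $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. For an absolute constant $L_0\ge3$ fixed at the end of the section, set
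$$\Lambda=\lceil\sqrt{\ln k}\,\rceil,\qquad L=\lceil\log_2t\rceil+L_0,\qquad D=\lceil\sqrt{\ln(L+1)}\,\rceil,\qquad \beta=\Lambda\sqrt{DL},\qquad \tau_j=\frac{t}{8^{j}\Lambda B}.$$
The index $j$ ranges over $0,\dots,L$, and $W$ ranges over the powers of two in $[1,L+1]$. Let $N_W=2^{260W}$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$ that does not depend on $L_0$.

Our goal is a set $S$ with $\mathrm{sp}(S)>0$ and $c(\delta(S))/\mathrm{sp}(S)\lesssim\beta B/\Phi$. Figure 1 gives the procedure, and its steps are explained in turn below.

> **Input:** The current graph, the pieces $\mathcal Y$, and the estimate $B$.
>
> 1. Compute the list of weightings given by Lemma 2.
> 2. For every weighting $q$ in the list, every $j$ and $W$, and every $\sigma\in\{\tau_j,\tau_j/D\}$, solve $\mathcal{SDP}(q,\sigma,N_W)$ to within a factor of two.
> 3. Apply polynomially many independent trials of Lemma 3 to each solution.
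>
> **Output:** Among the sets found with $\mathrm{sp}(S)>0$, one that minimizes $c(\delta(S))/\mathrm{sp}(S)$.

Figure 1: Algorithm for finding one cut.

**Weighting the edges.** A *weighting* is a positive probability vector $q$ on $E$. It defines conductances $w_e=c_e^2/q_e$ and the Laplacian
$$(\Delta u)(x)=\sum_{e=\{x,y\}}w_e\,(u(x)-u(y)).$$
Let $H(x,z)$ be the probability that the random walk with these conductances, started at $x$, first meets $K$ at $z$. Put $\mu(x)=\frac12\sum_{e\ni x}q_e$. For $z\in K$ put
$$\nu(z)=\frac{|\{Y\in\mathcal Y:z\in Y\}|}{\sum_Y|Y|}+\sum_{x\in V}\mu(x)H(x,z),$$
and let $\nu=0$ outside $K$. The total mass of $\nu$ is $2$. We abbreviate $\langle F\rangle=\sum_x\nu(x)F(x)$.

Given $f:V\to\mathbb R$, let $u_{L+1}=f$ and define $u_L,\dots,u_0$ in this order by
$$\tau_j^2\,(\Delta u_j)(x)=\nu(x)\,\big(u_{j+1}(x)-u_j(x)\big)\qquad(x\in V).\tag{1}$$
On each component, $\operatorname{diag}(\nu)+\tau_j^2\Delta$ is an irreducible nonsingular M-matrix, so its inverse has positive entries. Moreover (1) preserves constants. Hence $u_j(x)=\sum_{z\in K}P_j(x,z)f(z)$, where $P_j$ is stochastic and $P_j(x,z)>0$ exactly when $x$ and $z$ share a component. For $e=\{x,y\}$ define
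$$I_j(e)=\sum_z\frac{(P_j(x,z)-P_j(y,z))^2}{P_j(x,z)+P_j(y,z)},\qquad \lambda_e=\Big(\frac{w_e}{q_e}\sum_j\tau_j^2I_j(e)\Big)^{1/2},$$
where $z$ runs over the terminals in the component of $e$.

**Lemma 2** *One can compute in polynomial time a list of weightings such that, for every $F\subseteq E$, some weighting in the list has $\sum_{e\in F}c_e\lambda_e\le4\Lambda\,c(F)$.*

**Proof:** We first show that every weighting satisfies
$$\sum_eq_e\lambda_e^2\le\ln k.\tag{2}$$
Fix $z\in K$ and work in its component. The functions $p_j=P_j(\cdot,z)$ solve (1) with $p_{L+1}=\mathbf 1_{\{z\}}$. Multiply (1) by $1+\ln p_j$ and sum over the vertices. By the convexity of $s\ln s$,
$$\tau_j^2\sum_{e=\{x,y\}}w_e\,(p_j(x)-p_j(y))\ln\frac{p_j(x)}{p_j(y)}=\langle(p_{j+1}-p_j)(1+\ln p_j)\rangle\le\langle p_{j+1}\ln p_{j+1}-p_j\ln p_j\rangle.$$
Now sum over $j$ and $z$. The right side telescopes to the $\nu$-weighted sum of the entropies of the rows of $P_0$, which is at most $2\ln k$. On the left, use $(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$. This proves (2).

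To build the list, start with weights $\pi_e=1$ and perform $T=\lceil m\ln m\rceil+1$ rounds. In each round, add to the list the weighting $q_e=\frac12(\pi_e/\sum_{e'}\pi_{e'}+1/m)$. Then compute $y_e=\lceil\lambda_e^2/\Lambda^2\rceil$ and multiply $\pi_e$ by $1+y_e/(2m)$. All these numbers are rationals of polynomial length.

By (2), $y_e\le2m$ and $\sum_e\pi_ey_e\le3\sum_e\pi_e$. Since $1+s\ge e^{s/2}$ on $[0,1]$, comparing the final $\pi_e$ with the final total weight gives
$$\frac1{4m}\sum_{\text{rounds}}y_e\le\ln m+\frac{3T}{2m}.$$
So $y_e$ has average at most $10$ over the list, and $\lambda_e$ has average at most $4\Lambda$. The lemma follows by averaging. ∎

**The semidefinite program.** Fix a weighting. Let $\psi=(\psi_z)_{z\in K}$ be vectors with Gram matrix $\mathbf G$. Extend them to $V$ by $\psi_x=\sum_zH(x,z)\psi_z$, and put
$$\mathcal M(\psi)=\langle\|\psi\|^2\rangle,\qquad \mathcal E(\psi)=\sum_{e=\{x,y\}}w_e\|\psi_x-\psi_y\|^2,\qquad Q_\sigma(\psi)=\frac{\mathcal M(\psi)}{\sigma}+\sigma\,\mathcal E(\psi).$$
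These are linear in $\mathbf G$. By Dirichlet's principle, no other extension has smaller energy $\mathcal E$.

Let $\mathbf e_x$ denote the standard basis vectors of $\mathbb R^K$, and write $|\mathbf v|_A^2=\mathbf v^{\top}A\mathbf v$. For a piece $Y$, define
$$\Gamma_Y(\psi)=\max\Big\{\sum_{\{x,y\}\subseteq Y}|\mathbf e_x-\mathbf e_y|^2_{A^{xy}}\ :\ A^{xy}\succeq0,\ \sum_{\{x,y\}\subseteq Y}A^{xy}\preceq\mathbf G\Big\}.$$
Taking one of the matrices equal to $\mathbf G$ shows that $\Gamma_Y(\psi)\ge\max_{x,y\in Y}\|\psi_x-\psi_y\|^2$. Finally let
$$\mathrm{val}_N(\psi)=\sum_{Y\in\mathcal Y}\min\Big\{\Gamma_Y(\psi),\ N\min_{x\in Y}\|\psi_x\|^2\Big\}.$$
The program $\mathcal{SDP}(q,\sigma,N)$ maximizes $\mathrm{val}_N(\psi)$ subject to $Q_\sigma(\psi)\le1$. It is a semidefinite program of polynomial size in $\mathbf G$, the matrices $A^{xy}$ of each piece, and one scalar per piece. It is bounded, because $\nu\ge1/(t\Phi)$ on $K$ implies
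$$\|\psi_x\|^2\le t\Phi\sigma\qquad(x\in V).\tag{3}$$
By homogeneity, its optimum is the supremum of $\mathrm{val}_N/Q_\sigma$.

**Rounding.** The second term of the minimum in $\mathrm{val}_N$ is what makes the rounding loss depend on $N$ rather than on $t$.

**Lemma 3** *Let $N\ge2$, $Q_\sigma(\psi)\le1$ and $v=\mathrm{val}_N(\psi)>0$. There is an efficient random trial that returns at most $n$ sets. With probability $\Omega\big(v/(n|\mathcal Y|t\Phi\sigma)\big)$, one of them has $\mathrm{sp}(S)>0$ and $c(\delta(S))\lesssim\sqrt{\ln N}\,\mathrm{sp}(S)/v$.*

**Proof:** Write $\psi_x=\rho_x\hat\psi_x$ with $\rho_x\ge0$ and $\|\hat\psi_x\|=1$. For an integer $l\ge0$, let $\gamma_l$ be the density of the centered spherical Gaussian whose coordinates have standard deviation
$$s_l=\frac{2^{-l}}{\sqrt{8\ln(4\cdot3^lN)}}.$$
For a point $\zeta$, put $F_{l,\zeta}(x)=\rho_x^2\,\gamma_l(\zeta-\hat\psi_x)$. A trial chooses $l$ with probability $\frac23\,3^{-l}$, a uniform vertex $x$, and $\zeta$ with density $\gamma_l(\cdot-\hat\psi_x)$. It returns the nonempty sets $\{y:F_{l,\zeta}(y)>\xi\}$ for $\xi>0$.

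Let $C_l(Y)=\int\operatorname{osc}_YF_{l,\zeta}\,d\zeta$.

**Claim 4** *For each piece $Y$, $\ \min\{\Gamma_Y(\psi),N\min_{x\in Y}\rho_x^2\}\le340\sum_{l\ge0}3^{-l}C_l(Y)$.*

**Proof:** Let $\rho_{\min}=\min_{x\in Y}\rho_x$, which we may assume positive. Order $Y$ by nonincreasing norm, and let $o$ be its first vertex. Since $\int F_{l,\zeta}(x)\,d\zeta=\rho_x^2$, we have
$$C_0(Y)\ge\rho_o^2-\rho_{\min}^2\ge(\rho_o-\rho_{\min})^2.$$

For $l\ge-1$, form $Z_l$ by scanning $Y$ in this order. A vertex is kept if its direction is at distance more than $2^{-l}$ from all directions already kept. Thus $Z_{-1}=\{o\}$.

Suppose $l\ge0$ and $Z\subseteq Z_l$ with $2\le|Z|\le3^lN$. Sample $\zeta$ around $\hat\psi_p$ for some $p\in Z$. It is at least as close to some other direction of $Z$ with probability at most $|Z|\exp(-4^{-l}/(8s_l^2))\le\frac14$. Integrating over Voronoi cells gives $\int\max_YF_{l,\zeta}\,d\zeta\ge\frac34\sum_{p\in Z}\rho_p^2$. Also $\int\min_YF_{l,\zeta}\,d\zeta\le\rho_{\min}^2\le\frac12\sum_{p\in Z}\rho_p^2$. Hence
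$$C_l(Y)\ge\tfrac14\sum_{p\in Z}\rho_p^2.\tag{4}$$
If $|Z_l|>3^lN$ for some $l \geq 0$, apply (4) to a subset of size $3^lN$ (we only use integer $N$). This gives $3^{-l}C_l(Y)\ge N\rho_{\min}^2/4$, and we are done. So assume that $|Z_l|\le3^lN$ for all $l\ge0$.

Give each $p\in Z_l$ a parent $\bar p\in Z_{l-1}$ with $\rho_{\bar p}\ge\rho_p$ and $\|\hat\psi_p-\hat\psi_{\bar p}\|\le2^{1-l}$, taking $\bar o=o$. Put $\hat{\mathbf e}_x=\mathbf e_x/\rho_x$ and $\mathbf y_{l,p}=\hat{\mathbf e}_p-\hat{\mathbf e}_{\bar p}$.

For large $l$, each $x\in Y$ shares its direction with a vertex of $Z_l$ whose norm is at least $\rho_x$. Following parents from that vertex gives
$$\mathbf e_x-\mathbf e_o=(\rho_x-\rho_o)\hat{\mathbf e}_o+\rho_x\sum_l\mathbf y_{l,p_l}$$
up to a null vector of $\mathbf G$, where $p_l\in Z_l$ and $\rho_{p_l}\ge\rho_x$. Let $0\preceq A\preceq\mathbf G$. Cauchy–Schwarz with $1+\sum_{l\ge0}(3/4)^l=5$ gives $|\mathbf e_x-\mathbf e_o|_A^2\le5\Theta(A)$, where
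$$\Theta(A)=(\rho_o-\rho_{\min})^2|\hat{\mathbf e}_o|_A^2+\sum_{l\ge0}(4/3)^l\sum_{p\in Z_l\setminus\{o\}}\rho_p^2\,|\mathbf y_{l,p}|_A^2.$$
So $|\mathbf e_x-\mathbf e_y|_A^2\le20\Theta(A)$ for all $x,y\in Y$. Since $\Theta$ is linear and monotone,
$$\Gamma_Y(\psi)\le20\,\Theta(\mathbf G)\le20(\rho_o-\rho_{\min})^2+80\sum_{l\ge0}3^{-l}\sum_{p\in Z_l\setminus\{o\}}\rho_p^2.$$
Applying (4) to each $Z_l$ with at least two vertices proves the claim. ∎

We now bound the cost. Translates of $\gamma_l$ by $a$ and $b$ have $L_1$ distance at most $\|a-b\|/s_l$. Also $\min\{\rho_x,\rho_y\}\|\hat\psi_x-\hat\psi_y\|\le\|\psi_x-\psi_y\|$. Therefore
$$\int|F_{l,\zeta}(x)-F_{l,\zeta}(y)|\,d\zeta\le(1+1/s_l)(\rho_x+\rho_y)\|\psi_x-\psi_y\|.$$
Jensen's inequality gives $\sum_x\mu(x)\rho_x^2\le\mathcal M(\psi)$. As $c_e=\sqrt{q_ew_e}$, Cauchy–Schwarz gives
$$\sum_{e=\{x,y\}}c_e(\rho_x+\rho_y)\|\psi_x-\psi_y\|\le2\sqrt{\mathcal M(\psi)\mathcal E(\psi)}\le1.$$
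Moreover $\sum_l3^{-l}(1+1/s_l)\le C\sqrt{\ln N}$ for an absolute constant $C$. Put $\alpha=680C\sqrt{\ln N}/v$ and
$$J(l,\zeta)=\sum_Y\operatorname{osc}_YF_{l,\zeta}-\frac1\alpha\sum_{e=\{x,y\}}c_e|F_{l,\zeta}(x)-F_{l,\zeta}(y)|.$$
By Claim 4, $\sum_l3^{-l}\int J\,d\zeta\ge v/680$.

By (3), $3^{-l}J(l,\zeta)$ is at most $\frac32n|\mathcal Y|t\Phi\sigma$ times the density with which the trial samples $(l,\zeta)$. So $J>0$ with the stated probability. Finally, $J$ is the integral over $\xi$ of $\mathrm{sp}(S)-c(\delta(S))/\alpha$ on the returned sets. When $J>0$, this difference is positive for one of them. ∎

We use the lemma only when its probability bound is inverse polynomial. The same computation then shows that, with inverse polynomial probability, a good set persists over an inverse polynomial fraction of the thresholds in $[0,\max F_{l,\zeta}]$. Hence polynomially many bits of precision suffice.

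**An energy estimate.** It remains to show that one of the programs has a large optimum. Everything from here on is used only in the analysis.

Fix a weighting and a set $S\subseteq V$, and let $u_j$ solve (1) with $f=\mathbf 1_S$. Then $0\le u_j\le1$. Regard each edge as an oriented unit segment. Extend $u_j$ linearly along it, and extend $f$ by its value at the nearer endpoint. A prime on a function of position denotes its derivative along the segment, and $\int F$ means $\sum_ew_e\int_0^1F$. For a vector function $F$ that is Lipschitz on the segments, Dirichlet's principle and Cauchy–Schwarz give $\mathcal E(F|_K)\le\int\|F'\|^2$.

Let $\varepsilon=1/(12D)$ and $\theta=1/(L+1)$. Define, pointwise,
$$d_j=|f-u_j|,\qquad b_j=u_j(1-u_j),\qquad \phi_j=\max\{\sqrt{b_j}-\sqrt\theta,\,0\},\qquad U_j=\sum_{i<j}|u_i'|,$$
$$b_{[i,j)}=\sum_{i\le l<j}b_l,\qquad \Omega_j=\sum_{i=0}^j\big(1+\varepsilon b_{[i,j)}\big)^{-2},\qquad \omega_j=\sqrt{\Omega_j}.$$
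Informally, $\Omega_j$ is the number of scales since the diffusion last saw both sides of the cut in quantity. It will determine the parameter $W$, so that $\omega_j$ is the rounding loss.

We need four properties of these weights. First, $1\le\Omega_j\le L+1$. Also $\Omega_{j+1}\le1+\Omega_j$, and each term of $\Omega_j$ shrinks by a factor of at most $(1+\varepsilon/4)^2$ in passing to $\Omega_{j+1}$. Hence
$$\omega_j/2\le\omega_{j+1}\le2\omega_j.\tag{5}$$
Second, $|b_l'|\le|u_l'|$, so differentiation gives
$$|\omega_j'|\le\varepsilon\,\omega_jU_j.\tag{6}$$
Third, (5) gives $\sqrt{\tau_j\omega_j}\le2^{-(j-i)}\sqrt{\tau_i\omega_i}$ for $i<j$. Young's convolution inequality then yields
$$\sum_j\tau_j\omega_jU_j^2\le\sum_j\tau_j\omega_j(u_j')^2.\tag{7}$$
Fourth,
$$\frac{b_j}{(1+\varepsilon b_{[i,j)})^2}\le\frac2\varepsilon\Big(\frac1{1+\varepsilon b_{[i,j)}}-\frac1{1+\varepsilon b_{[i,j+1)}}\Big).$$
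Summing over $j\ge i$ and then over $i$,
$$\sum_j\Omega_jb_j\le24D(L+1).\tag{8}$$
Inequality (8) keeps the two losses apart. The weight $\Omega_j$ can be of order $L$, but not at many scales where $b_j$ is large.

**Lemma 5** *The quantity*
$$\mathcal Z(S)=\sum_j\Big[\frac1{\tau_j}\langle\omega_jd_j\rangle+\tau_j\int\omega_j\Big((u_j')^2+\frac{(\phi_j')^2}{D^2}\Big)\Big]$$
*satisfies $\mathcal Z(S)\lesssim\sqrt{DL}\,\sum_{e\in\delta(S)}c_e\lambda_e$.*

**Proof:** Let $A_0=\int_0^1ds/\max\{s(1-s),\theta\}$, so that $A_0\lesssim D^2$. Define
$$h(u)=\frac13+\frac u6+\frac1{6A_0}\int_0^u\frac{ds}{\max\{s(1-s),\theta\}}.$$
This function maps $[0,1]$ into $[\frac13,\frac23]$. Since $(\phi_j')^2\le(u_j')^2/(4\max\{b_j,\theta\})$,
$$\frac{dh}{du}(u_j)\,(u_j')^2\ge\frac16(u_j')^2+\frac2{3A_0}(\phi_j')^2.\tag{9}$$

Multiply (1) by $\omega_j(f-h(u_j))/\tau_j$ and sum over the vertices. Express the increment of this multiplier along each edge as the integral of its derivative, plus a jump at the midpoint $\mathrm{mid}(e)$ when $e\in\delta(S)$. As $u_j'$ is constant on each edge, we obtain
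$$\frac1{\tau_j}\big\langle\omega_j(u_{j+1}-u_j)(f-h(u_j))\big\rangle+\tau_j\int\omega_j\frac{dh}{du}(u_j)(u_j')^2\ \le\ \tau_j\int|\omega_j'||u_j'|+\tau_j\sum_{e\in\delta(S)}w_e\big(\omega_j|u_j'|\big)(\mathrm{mid}(e)).\tag{10}$$
We sum (10) over $j$ and treat the four terms separately.

At every vertex, whether in $S$ or not, $(u_{j+1}-u_j)(f-h(u_j))\ge\frac13d_j-\frac23d_{j+1}$. By (5), $\omega_j/\tau_j\le\frac14\omega_{j+1}/\tau_{j+1}$ for $j<L$, and $d_{L+1}=0$. So the first terms sum to at least $\frac16\sum_j\langle\omega_jd_j\rangle/\tau_j$.

The second terms are bounded below by (9). By (6), Cauchy–Schwarz and (7), the third terms sum to at most $\frac1{12}\sum_j\tau_j\int\omega_j(u_j')^2$. This is absorbed by the second terms. Thus $\mathcal Z(S)$ is at most an absolute constant times the sum of the fourth terms.

Let $e=\{x,y\}\in\delta(S)$ and $\bar u=u_j(\mathrm{mid}(e))$. The rows of $P_j$ sum to one, so
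$$u_j(x)-u_j(y)=\sum_z\big(P_j(x,z)-P_j(y,z)\big)(f(z)-\bar u).$$
Since $f$ takes values in $\{0,1\}$, we also have $\sum_z(P_j(x,z)+P_j(y,z))(f(z)-\bar u)^2=2\bar u(1-\bar u)$. Cauchy–Schwarz gives $|u_j'|\le\sqrt{2I_j(e)\,b_j}$ at the midpoint. By (8), the total contribution of $e$ is at most
$$w_e\Big(\sum_j\tau_j^2I_j(e)\Big)^{1/2}\Big(2\sum_j\Omega_jb_j\Big)^{1/2}\le c_e\lambda_e\sqrt{48D(L+1)}.\qquad∎$$

**Vectors from a cut.** Define $\kappa(u)=\min\{2u,\frac12\}+\max\{2u-\frac32,0\}$ on $[0,1]$. This function is nondecreasing and $2$-Lipschitz, and it fixes $0$ and $1$. It satisfies $|\kappa(u)-\kappa(\tilde u)|\le\frac12$ whenever $|u-\tilde u|\le\frac34$. Put
$$\chi_0=u_0,\qquad \chi_j=u_j-\kappa(u_{j-1})\quad(j\ge1),$$
$$a_j=8^{-j}+\sum_{i<j}8^{-(j-i)}b_i,\qquad \eta_{W,j}=\min\{1,\omega_j/\sqrt W\}.$$
For each $W$ and $j$ we define two families of vectors in $\mathbb R^2$, each with its own value of $\sigma$:
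$$\psi^{W,j,1}=\big(\eta_{W,j}\,\chi_j,\ 2^{-W}a_j\big),\qquad \sigma_{j,1}=\tau_j,$$
$$\psi^{W,j,2}=D^{-1/2}\big(\eta_{W,j}\,\phi_j,\ 2^{-W}a_j\big),\qquad \sigma_{j,2}=\tau_j/D.$$
Their restrictions to $K$ are our candidate solutions. The first coordinate separates the vertices of a piece, and the second keeps their norms away from zero.

**Lemma 6** $\displaystyle\sum_{W,j,s}\sqrt W\,Q_{\sigma_{j,s}}(\psi^{W,j,s})\lesssim\mathcal Z(S)+1/\tau_0.$

**Proof:** Summing geometric series gives $\sum_W\sqrt W\,\eta_{W,j}^2\lesssim\omega_j$ and $\sum_W\sqrt W\,4^{-W}\lesssim1$. By (6), $|\eta_{W,j}'|\le\eta_{W,j}U_j$. As $|\chi_j|\le1$ and $\phi_j\le1$, it follows that
$$|(\eta_{W,j}\chi_j)'|\le\eta_{W,j}(|u_j'|+3U_j),\qquad |(\eta_{W,j}\phi_j)'|\le\eta_{W,j}(|\phi_j'|+U_j),\qquad |a_j'|\le U_j.$$
So the sum in the lemma is at most an absolute constant times
$$\sum_j\frac1{\tau_j}\big\langle\omega_j(\chi_j^2+\phi_j^2)+a_j^2\big\rangle+\sum_j\tau_j\int\omega_j\Big((u_j')^2+U_j^2+\frac{(\phi_j')^2}{D^2}\Big).$$
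The second sum is at most $2\mathcal Z(S)$ by (7).

For the first sum, note that $\phi_j^2\le b_j\le d_j$. For $j\ge1$ we have $\chi_j^2\le|\chi_j|\le d_j+2d_{j-1}$, because $\kappa(f)=f$, and (5) gives $\omega_j/\tau_j\le16\,\omega_{j-1}/\tau_{j-1}$. For $j=0$ we have $\langle\omega_0\chi_0^2\rangle\le2$. Lastly,
$$\tau_j^{-1/2}a_j=8^{-j/2}\tau_0^{-1/2}+\sum_{i<j}8^{-(j-i)/2}\tau_i^{-1/2}b_i,$$
so Young's inequality gives $\sum_ja_j^2/\tau_j\lesssim1/\tau_0+\sum_jd_j/\tau_j$. Together these bound the first sum by a constant times $\mathcal Z(S)+1/\tau_0$. ∎

**Lemma 7** $\displaystyle\sum_{W,j,s}\mathrm{val}_{N_W}(\psi^{W,j,s})\ge\frac1{16}\big(\mathrm{sp}(S)-8t\Phi\,\tau_L\,\mathcal Z(S)\big).$

**Proof:** The number of pieces containing a vertex with $d_L>\frac18$ is at most
$$8\sum_Y\sum_{x\in Y}d_L(x)\le8t\Phi\langle d_L\rangle\le8t\Phi\,\tau_L\mathcal Z(S).$$
Every other piece $Y$ counted by $\mathrm{sp}(S)$ has $\operatorname{osc}_Yu_L\ge\frac34$. We show that such a piece contributes at least $\frac1{16}$ to the left side.

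At the smallest $j$ with $\operatorname{osc}_Yu_j\ge\frac34$, the choice of $\kappa$ gives $\operatorname{osc}_Y\chi_j\ge\frac14$. Put
$$o_j=(\operatorname{osc}_Y\chi_j)^2+(\operatorname{osc}_Y\phi_j)^2/D.$$
There is thus a smallest $j^*$ with $\sum_{j\le j^*}o_j\ge\frac1{16}$. It suffices to find, for each $j\le j^*$, a value of $W$ such that $Y$ contributes at least $o_j$ to the two families with indices $W,j$.

Fix $j\le j^*$. Then $\sum_{l<j}(\operatorname{osc}_Y\phi_l)^2\le D/16$. Also $0\le\sqrt{b_l}-\phi_l\le\sqrt\theta$. For $x,y\in Y$ and $i\le j$, the triangle inequality in $\ell_2$ therefore gives
$$\sqrt{b_{[i,j)}(x)}\le\sqrt{b_{[i,j)}(y)}+\sqrt D/4+1\le\sqrt{b_{[i,j)}(y)}+2\sqrt D.$$
As $8\varepsilon D\le1$, this implies $1+\varepsilon b_{[i,j)}(x)\le2(1+\varepsilon b_{[i,j)}(y))$. Hence $\Omega_j$ varies by a factor of at most $4$ on $Y$. Let $W$ be the largest power of two not exceeding $\min_Y\Omega_j$. Throughout $Y$ we have $W\le\Omega_j<8W$, and in particular $\eta_{W,j}=1$.

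Next we bound $a_j$ from below at a vertex of $Y$. Let $M=32W$. If $j<M$, then $a_j\ge8^{-M}$. Otherwise
$$8W>\Omega_j\ge M\big(1+\varepsilon b_{[j-M,j)}\big)^{-2},$$
which forces $b_{[j-M,j)}>1$. Then some $i\in[j-M,j)$ has $b_i\ge1/M$, so $a_j\ge8^{-M}/M$. In both cases $a_j\ge16^{-M}=2^{-128W}$, and hence $N_W(2^{-W}a_j)^2\ge4$ on $Y$.

The functions $\chi_j$ and $\phi_j$ have oscillation at most $2$, and $\Gamma_Y$ is at least the squared diameter of the vectors on $Y$. So $Y$ contributes at least $(\operatorname{osc}_Y\chi_j)^2$ to $\mathrm{val}_{N_W}(\psi^{W,j,1})$, and at least $(\operatorname{osc}_Y\phi_j)^2/D$ to $\mathrm{val}_{N_W}(\psi^{W,j,2})$. ∎

**Choosing the cut.** Let $F^*$ be an optimal solution of the original instance. Choose from Lemma 2 a weighting with $\sum_{e\in F^*\cap E}c_e\lambda_e\le4\Lambda B$. Call the components of $(V,E\setminus F^*)$ *parts*, and let $m_Y\le t$ be the number of parts meeting $Y$. Feasibility of $F^*$ implies $\sum_Y(m_Y-1)\ge\Phi$.

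Form $S$ by including each part independently with probability $1/t$. A piece with $m_Y\ge2$ is split with probability at least $\frac{m_Y}t(1-\frac1t)^{t-1}\ge\frac{m_Y}{3t}$. Only edges of $F^*$ can lie in $\delta(S)$, and each does so with probability at most $2/t$. By Lemma 5,
$$\mathbb E[\mathrm{sp}(S)]\ge\frac\Phi{3t},\qquad \mathbb E[\mathcal Z(S)]\le\frac{C_1\beta B}t$$
for an absolute constant $C_1$ that does not depend on $L_0$.

We now fix $L_0\ge3$ so that $4^{L_0}\ge48C_1$. Since $\sqrt{DL}\le2^L$ and $4^L\ge4^{L_0}t^2$,
$$8t\Phi\,\tau_L\,\mathbb E[\mathcal Z(S)]\le8C_1t\Phi\,8^{-L}\sqrt{DL}\le\frac\Phi{6t}.$$
Also $1/\tau_0=\Lambda B/t\le\beta B/t$. Lemmas 6 and 7 then give
$$\mathbb E\sum_{W,j,s}\mathrm{val}_{N_W}(\psi^{W,j,s})\ge\frac\Phi{96t},\qquad \mathbb E\sum_{W,j,s}\sqrt W\,Q_{\sigma_{j,s}}(\psi^{W,j,s})\lesssim\frac{\beta B}t.$$
Each $Q$ here is positive, because $a_j>0$. So for some $S,W,j,s$, the ratio of value to $Q$ is $\Omega(\sqrt W\,\Phi/(\beta B))$.

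The corresponding program is solved in Step 2 of Figure 1, and its computed solution has value $v=\Omega(\sqrt W\,\Phi/(\beta B))$. Since $\ln N_W\lesssim W$, a successful trial of Lemma 3 yields a set with cost per split piece $O(\beta B/\Phi)$. Since $\sigma\le t/B$, a trial succeeds with probability $\Omega(1/(n|\mathcal Y|t^2\beta))$. We have proved the following.

**Theorem 8** *Suppose $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$ and $\Phi>0$. The algorithm of Figure 1 runs in polynomial time. With probability at least $1-1/(2gt)$, it returns a set $S$ with $\mathrm{sp}(S)>0$ and*
$$\frac{c(\delta(S))}{\mathrm{sp}(S)}=O\big(\sqrt{\log k\,\log t}\,(\log\log t)^{1/4}\big)\cdot\frac{\mathrm{OPT}}\Phi.$$

## 3 Meeting all requirements

We now apply Theorem 8 greedily, as shown in Figure 2.

> **Input:** An instance of requirement cut.
>
> 1. Delete all edges of cost zero.
> 2. While $\Phi>0$:
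>    - (a) Run Figure 1 with $B$ equal to each power of two between $\min_ec_e$ and $2\sum_ec_e$. Let $S$ be the set of smallest ratio $c(\delta(S))/\mathrm{sp}(S)$ among those returned. If none is returned, report failure.
>    - (b) Replace $S$ by its intersection with one component, chosen to minimize this ratio.
>    - (c) Delete $\delta(S)$ and update the pieces.
>
> **Output:** All deleted edges.

Figure 2: Algorithm for requirement cut.

Both $c(\delta(S))$ and $\mathrm{sp}(S)$ are additive over components, so Step 2(b) does not increase the ratio. A group has at most one piece in any component. Hence Step 2(c) reduces $\Phi$ by at least $\mathrm{sp}(S)\ge1$.

Initially $\Phi\le gt$, so there are at most $gt$ iterations. With probability at least $\frac12$, the conclusion of Theorem 8 holds in all of them. In that case, an iteration that lowers the residual requirement from $\Phi$ to $\Phi'$ costs $O(\beta\,\mathrm{OPT})\cdot(\Phi-\Phi')/\Phi$. These fractions sum to at most $1+\ln(gt)$, so the total cost is
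$$O\big(\log(gt)\sqrt{\log k\,\log t}\,(\log\log t)^{1/4}\big)\cdot\mathrm{OPT}.\tag{11}$$

To replace $\log(gt)$ by $\log g$, we use one published result. By [7, Theorem 8], there is a polynomial-time algorithm that, with probability at least $\frac12$, finds a feasible solution of cost $O(\log g\log k)\cdot\mathrm{OPT}$.

If $t\le g$, then $\log(gt)=O(\log g)$, and we run whichever of the two algorithms has the better guarantee. If $t>g$, then $k\le gt\le t^2$. So $\log k=O(\sqrt{\log k\,\log t})$, and the algorithm of [7] already meets the bound below.

**Theorem 9** *There is a randomized polynomial-time algorithm for requirement cut, on general graphs and with arbitrary requirements, that with probability at least $\frac12$ returns a feasible solution of cost*
$$O\Big(\log g\cdot\min\big\{\log k,\ \sqrt{\log k\,\log t}\,(\log\log t)^{1/4}\big\}\Big)\cdot\mathrm{OPT}.$$
*Here $g$ is the number of groups, $k$ is the size of their union, and $t$ is the size of the largest group.*

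On the instances of Claim 1 this ratio is $\log^{3/2+o(1)}n$, while the linear program has gap $\Omega(\log^2n)$.
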